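# A Two-Sided Generalization Bound for Neural Gromov-Wasserstein Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralGW predicts the Gromov-Wasserstein (GW) distance between two graphs by feeding $S$ Gaussian maximum mean discrepancies (MMDs) of their node embeddings to a multilayer perceptron, which we call the head. The existing generalization bound has order $N^{-1/2}\log N$ for $N$ training graphs, but its proof treats the head as fixed. We show that the bound fails for trained heads once $S\ge3$, and we determine the correct rate. For Lipschitz heads of any size, the worst-case contribution of the head is

$$\max_{T}\Big(\frac1N\prod_{\gamma<\gamma'\in T}\Big(\frac{\gamma'-\gamma}{\gamma'+\gamma}\Big)^{3/4}\Big)^{1/|T|},$$

where $T$ ranges over sets of at least three of the bandwidths. The upper and lower bounds match up to a polynomial in $S$ and the inverse separation of the bandwidths. For the bandwidths used by NeuralGW, the sample complexity is therefore quasi-polynomial in $S$, whereas the general theory of Lipschitz classes gives an exponential bound.

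## 1 Introduction

The GW distance (Mémoli, 2011) compares graphs without a node correspondence, at the price of a non-convex optimization for every pair. The paper *Bridging Graph Worlds* (cited as BGW) replaces this optimization by a network called NeuralGW. A graph isomorphism network (GIN) and a Transformer embed the nodes. An MMD layer compares two embedded graphs at $S$ bandwidths, and a head turns the $S$ values into a prediction.

Theorem 1 of BGW bounds the uniform gap between training and population risk. For bounded data the bound has order $d\,(L_{GIN}^{K_1}+L_{mha}^{K_2})N^{-1/2}\log N$. Here $d$ is the feature dimension, $K_1,K_2$ are the depths of the two branches, and $L_{GIN},L_{mha}$ are their per-layer Lipschitz constants. The head enters only through $L_{MLP}$, the product of its spectral norms. The proof covers the encoders and passes the cover through one Lipschitz map. It therefore does not account for the choice of the head, although the head is trained.

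The standard repair regards the head as an arbitrary Lipschitz function of $S$ variables. This gives the rate $N^{-1/S}$ (Kolmogorov & Tikhomirov, 1959; von Luxburg & Bousquet, 2004), and so requires exponentially many graphs in the number of kernels. It ignores the fact that the $S$ inputs of the head are strongly dependent. We measure this dependence and obtain matching bounds. Our contributions are the following.

- We prove a generalization bound for a trained encoder together with a trained head of any width, depth and activation. The encoder's Lipschitz constants appear only inside a logarithm (Theorem 1).
- We prove a matching lower bound for every set of bandwidths (Theorem 2). The same construction shows that the rate claimed in BGW fails for trained heads (Corollary 1).
- We show that using all $\binom N2$ labelled pairs can double the exponent under an anti-concentration condition (Proposition 1).
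- For the bandwidths of BGW, we reduce the logarithm of the sample complexity from $O(S\log(S/\varepsilon))$ to $O(\log S\,\log^2(S/\varepsilon))$, and find the sharp leading constant in a range of accuracies (Corollary 2).

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses earlier work. The proofs are in the appendices.

## 2 Preliminary Knowledge

Throughout, $c,C>0$ are absolute constants that may change from line to line.

### 2.1 Gromov-Wasserstein Distance

For graphs with adjacency matrices $A,A'$ and uniform node weights,
$$\mathrm{GWD}^2(G,G')=\min_\pi\sum_{i,j,k,l}|A_{ik}-A'_{jl}|^2\pi_{ij}\pi_{kl},$$
where $\pi$ ranges over couplings. If both graphs have $n$ nodes and degrees at most $m$, then $\mathrm{GWD}^2\le2m/n$.

### 2.2 Maximum Mean Discrepancy

For a signed measure $\eta$ on a Euclidean space, put
$$\|\eta\|_\gamma^2=\iint e^{-\gamma\|x-x'\|^2}\,d\eta(x)\,d\eta(x').$$
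This is a squared Hilbert norm, and $\mathrm{MMD}_\gamma(\mu,\mu')=\|\mu-\mu'\|_\gamma$ (Gretton et al., 2012). We have $\|\delta_x-\delta_{x'}\|_\gamma\le\sqrt{2\gamma}\,\|x-x'\|$.

The function $F(\gamma)=\mathrm{MMD}^2_\gamma(\mu,\mu')$ takes values in $[0,2]$. The same integral extends it holomorphically to $\operatorname{Re}\gamma>0$, where $|F|\le4$.

### 2.3 Blaschke Products

For a finite set $U\subset(0,\infty)$, define
$$B_U(z)=\prod_{\gamma\in U}\frac{z-\gamma}{z+\gamma},\qquad \beta(\gamma,\gamma')=\frac{|\gamma-\gamma'|}{\gamma+\gamma'},\qquad \Pi(U)=\prod_{\gamma<\gamma'\in U}\beta(\gamma,\gamma').$$
By the Schwarz lemma, a bounded holomorphic function $F$ on the right half-plane that vanishes on $U$ satisfies
$$|F(z)|\le\|F\|_\infty|B_U(z)|.\tag{1}$$

## 3 NeuralGW with a Trained Head

### 3.1 Motivation

Suppose the values of $F=\mathrm{MMD}^2$ on a set $T$ of bandwidths are revealed one at a time. By (1), each new value is confined to an interval whose length is a constant times a Blaschke product. The possible vectors of squared MMDs thus fill a volume of at most about $\Pi(T)$.

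The head receives $\sqrt F$, and the square root magnifies the region where $F$ is small. Making $F$ small costs volume in half of the coordinates, but the square root stretches all of them. We will show that the net volume is about $\Pi(T)^{3/4}$, and that these volumes govern generalization.

### 3.2 Model Architecture

Fix bandwidths $\Gamma=\{\gamma_1<\dots<\gamma_S\}$ with $S\ge3$.

**Encoder.** An encoder with parameter $\vartheta\in\Theta\subset[-1,1]^P$ maps a graph $G$ with $n$ nodes to a matrix $Z^\vartheta(G)$ of node embeddings. The size $n$ may vary between graphs. On the support of the data distribution we assume
$$n^{-1/2}\|Z^\vartheta(G)-Z^{\vartheta'}(G)\|_F\le\Lambda\|\vartheta-\vartheta'\|_\infty.\tag{2}$$
For the GIN-Transformer of width $d$ with bounded, rescaled weights, $P=O((K_1+K_2)d^2)$. Suppose each layer is $\Lambda_0$-Lipschitz in its own weights and $L_{GIN},L_{mha}\ge1$. Changing one layer at a time then gives $\Lambda\le\Lambda_0(K_1L_{GIN}^{K_1}+K_2L_{mha}^{K_2})$.

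**MMD layer.** Let $\mu_G^\vartheta$ be the empirical distribution of the rows of $Z^\vartheta(G)$. The *profile* of a pair of graphs is
$$\alpha_\vartheta(G,G')=\big(\mathrm{MMD}_\gamma(\mu^\vartheta_G,\mu^\vartheta_{G'})\big)_{\gamma\in\Gamma}.$$

**Head.** The head is any function $g:\mathbb R^S\to[0,M]$ that is $L$-Lipschitz for the Euclidean norm. The predictors are $f=g\circ\alpha_\vartheta$. As in BGW, we assume $\mathrm{GWD}\le M$. Every bounded predictor of BGW with $L_{MLP}\le L$ has this form, after its head is truncated at $M$.

### 3.3 Generalization Error Bound

Let $G_1,\dots,G_N$ be i.i.d. graphs, with $N\ge2$, and let $\ell_f=(f-\mathrm{GWD})^2$. For a symmetric function $w$ of two graphs, write $U_N(w)$ for its average over the training pairs and $R(w)$ for its expectation on an independent pair. Set
$$\mathrm{Gap}_N=\sup_f|R(\ell_f)-U_N(\ell_f)|.$$
The bounds involve the quantities
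$$\Psi_N=\max_{T\subset\Gamma,\ |T|\ge3}\Big(\frac{\Pi(T)^{3/4}}N\Big)^{1/|T|},\qquad \tau=\min_{s\ne s'}\beta(\gamma_s,\gamma_{s'}),\qquad Q=\frac S\tau.$$
For the schedule $\gamma_s=\gamma s^2$ of BGW, we have $Q\le S^2$. None of the three quantities depends on the common scale $\gamma$, and a learned scale can be absorbed into the encoder.

**Theorem 1** (Generalization bound). *Let $H=P\log(2+NL\Lambda\sqrt{S\gamma_S}/M)$. For every data distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Gap}_N\le CM^2\sqrt{\frac{H+\log(2/\delta)}N}+CML\,Q^4\,\Psi_N.\tag{3}$$
*If the head is fixed in advance, the second term can be omitted.*

**Theorem 2** (Matching lower bound). *For all $\Gamma,L,M,N$ there are a distribution on graphs and a single encoder, a two-layer GIN, such that with probability at least $1-2e^{-N/200}$,*
$$\mathrm{Gap}_N\ge cM\min\{M,\ L\,Q^{-4}\,\Psi_N\}.$$
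*This holds even if the heads are restricted to ReLU networks whose spectral norms have product at most $L$. With one-dimensional embeddings, it holds with $\Pi(T)$ in place of $\Pi(T)^{3/4}$.*

**Corollary 1.** *Fix $\Gamma,L,M$ and $d$. There are one encoder and one degree bound such that, for every $N$, some distribution on graphs obeying that degree bound has $\mathrm{Gap}_N=\Omega(N^{-1/S})$ with probability tending to one. Consequently, Theorem 1 of BGW is false for the class of all bounded ReLU heads with $L_{MLP}\le L$.*

Three remarks help to interpret these results.

1. For a fixed head, (3) keeps the rate $N^{-1/2}$ up to a logarithm, and the factors $L_{GIN}^{K_1}$ and $L_{mha}^{K_2}$ move inside that logarithm. This part is standard parameter counting.
2. The cost of training the head does not depend on the graph size, the embedding dimension or the norms of the encoder.
3. For fixed $\Gamma$ and very large $N$, the maximum in $\Psi_N$ is attained at $T=\Gamma$ and the classical exponent $1/S$ returns. When $S$ is large compared with $\log N$, the maximum is attained at a small subset, and $\Psi_N$ can be far below $N^{-1/S}$.

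The distributions in Theorem 2 put much of their mass on one graph, so the training pairs carry little more information than $N$ independent samples. More diffuse distributions do better. For independent graphs $G,G',G''$, let
$$\chi_\vartheta(u)=\Pr\big(\|\alpha_\vartheta(G,G')-\alpha_\vartheta(G,G'')\|_\infty\le u\big).$$

**Proposition 1.** *Let $0<\omega<S$, and restrict $\Theta$ to the encoders with $\chi_\vartheta(u)\le C_0u^\omega$ for all $u\ge N^{-1/2}$. Then the second term in (3) can be replaced by*
$$C_{S,C_0}\,ML\,N^{-b}\log N,\qquad b=\min\Big\{\frac12,\ \frac2S,\ \frac1{S-\omega}\Big\}.$$

For the value $S=9$ used in BGW, the exponent improves from $1/9$ to $2/9$ when $\omega\ge9/2$.

### 3.4 Sample Complexity Analysis

To isolate the head, take $M=L=1$ and a fixed encoder. Let $N^*(\varepsilon)$ be the least $N_0$ such that $\mathbb E\,\mathrm{Gap}_N\le\varepsilon$ for all $N\ge N_0$, all data distributions and all choices of that encoder.

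**Corollary 2.** *Let $\lambda=\log(\gamma_S/\gamma_1)$ and $0<\varepsilon\le1/2$.*

*(a) For every $\Gamma$, we have $\log N^*(\varepsilon)\le C(1+\lambda)\log^2(Q/\varepsilon)$.*

*(b) Let $\gamma_s=\gamma s^2$ and $S\to\infty$. If $\log S=o(\log(1/\varepsilon))$ and $\log(1/\varepsilon)=S^{o(1)}$, then*
$$\log N^*(\varepsilon)=\Big(\frac8{3\pi^2}+o(1)\Big)\log S\,\log^2\frac1\varepsilon.$$

## 4 Related Work

### 4.1 Norm-Based Bounds for Neural Networks

The argument of BGW builds on Bartlett et al. (2017), who constrain a $(2,1)$-norm of every trained matrix in addition to its spectral norm. The size-independent bounds of Golowich et al. (2018) and Shamir (2026) require Frobenius norms. Vardi et al. (2022) showed that spectral norms alone do not give width-independent bounds in high input dimension. Their inputs can be placed freely, while ours must be MMD profiles. Trauger & Tewari (2024) and Sakai & Imaizumi (2026) give norm-based bounds for Transformers, which bear on the encoder. Our encoder term uses parameter counting, as in Long & Sedghi (2020).

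### 4.2 Entropy Methods and Pairwise Learning

The closest general result is the covering bound for Lipschitz classes of von Luxburg & Bousquet (2004). It needs the entropy of the input set, which is what we compute for MMD profiles. Entropy of order $\log^2(1/\varepsilon)$ is classical for bounded analytic functions (Kolmogorov & Tikhomirov, 1959), and Blaschke products describe their widths (Fisher & Micchelli, 1980). Once analyticity in the bandwidth is noticed, these ideas already explain the order in Corollary 2(a). To our knowledge, the exponent $3/4$ and its attainment by MMDs are new.

Our multiscale partition argument comes from the study of empirical Wasserstein distances (Dudley, 1969; Weed & Bach, 2019). Using the small variance of a U-statistic to obtain faster rates goes back to Clémençon et al. (2008).

## 5 Conclusion

We have determined the cost of training the head of NeuralGW, up to a power of $S/\tau$, as an explicit function of the sample size and the bandwidths.

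The results have three limitations. The polynomial factors are not optimized, so the bounds describe scaling and are not numerically useful at benchmark sizes. The lower bound with exponent $3/4$ uses an embedding dimension that grows with $N$, and in fixed dimension we only place the exponent between $3/4$ and $1$. Finally, the lower bounds concern the uniform gap studied in BGW, and a particular training algorithm may do better.

## A Proof of Theorem 1 and Proposition 1

We first establish four lemmas. When a subset $T\subset\Gamma$ with $k\ge3$ elements is fixed, we relabel its elements $\gamma_1<\dots<\gamma_k$ and identify them with their indices. Its *blocks* are $\{1,2\},\{3,4\},\dots$, with a final singleton if $k$ is odd. A *transversal* contains exactly one element of each block.

**Lemma 1** (Interlacing).

*(i) Every transversal $T_0$ satisfies $\Pi(T_0)\ge\tau^k\,\Pi(T)^{1/4}$.*

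*(ii) Let $b_i=|B_{T\setminus\{i\}}(\gamma_i)|$, so that $\prod_ib_i=\Pi(T)^2$. Suppose $U\subset T$ contains all but at most one of the indices in some residue class modulo 4. Then $|B_U(\gamma_i)|\le\tau^{-5/2}b_i^{1/4}$ for every $i$.*

*Proof.* Put $W_{ij}=-\log\beta(\gamma_i,\gamma_j)\in[0,\log(1/\tau)]$ for $i\neq j$. This quantity decreases when either index moves away from the other.

(i) Let $i_a$ be the element of $T_0$ in block $a$. If $a'\ge a+3$, then $W_{i_ai_{a'}}$ is at most the average of the four values $W_{ij}$ with $i$ in block $a+1$ and $j$ in block $a'-1$. Different pairs $(a,a')$ use different pairs $(i,j)$. These terms therefore sum to at most $\frac14\log(1/\Pi(T))$. There are at most $k$ remaining pairs $a<a'$, and each contributes at most $\log(1/\tau)$.

(ii) We may assume $i\notin U$. Moving away from $i$ on either side, at most three indices precede the first member of the residue class. The term of each member is at least as large as each of the next three terms. Allowing for one missing member, we get
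$$\log(1/b_i)=\sum_{j\ne i}W_{ij}\le(6+4)\log(1/\tau)+4\sum_{j\in U}W_{ij}.$$
This is the claim. ∎

Let $\mathcal K$ be the set of vectors $(F(\gamma))_{\gamma\in\Gamma}\in[0,2]^S$, where $F$ is holomorphic on the right half-plane and $|F|\le4$. This set is convex, and it is compact by Montel's theorem. Let $\mathcal A$ be its image under the coordinatewise square root. Every profile lies in $\mathcal A$. Write $v(T)$ for the volume of the projection of $\mathcal A$ onto the coordinates in $T$, with $v(\emptyset)=1$.

**Lemma 2** (Volume of the profiles). *If $|T|=k\ge3$, then $v(T)\le(32k^2/\tau^2)^k\,\Pi(T)^{3/4}$.*

*Proof.* The part of the projection where some coordinate is below $\Pi(T)$ has volume at most $k2^{k/2}\Pi(T)$.

On the rest, substitute $F_i=\alpha_i^2\in[\Pi(T)^2,2]$. The volume element becomes $\prod_i dF_i/(2\sqrt{F_i})$. Split the domain into at most $2^k$ regions according to which transversal $T_0$ selects the smallest $F_i$ in each block. On such a region,
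$$\prod_{i\in T}\frac1{2\sqrt{F_i}}\le\prod_{i\in T_0}\frac1{F_i}.$$

Given the coordinates in a set $U$, inequality (1) confines any further coordinate $F_i$ to an interval of length $8|B_U(\gamma_i)|$. Add the elements of $T\setminus T_0$ one at a time. By Fubini's theorem, each fibre over the coordinates in $T_0$ has volume at most $8^k\Pi(T)/\Pi(T_0)$. By Lemma 1(i), this is at most $(8/\tau)^k\Pi(T)^{3/4}$.

Each coordinate in $T_0$ contributes a factor
$$\int_{\Pi(T)^2}^2\frac{dF}F\le\log2+k(k-1)\log\frac1\tau\le\frac{k^2}\tau.$$
The total volume is thus at most $k2^{k/2}\Pi(T)+(16k^2/\tau^2)^k\Pi(T)^{3/4}$, which gives the claim. ∎

The set $\mathcal A$ need not be convex, but the Steiner formula for a convex body plus a cube still holds for it.

**Lemma 3** (Counting cubes). *For $u>0$,*
$$u^{-S}\operatorname{vol}(\mathcal A+[0,u]^S)=K(u):=\sum_{T\subset\Gamma}v(T)\,u^{-|T|}.$$
*Hence a uniformly shifted grid of side $u$ has, on average, at most $K(u)$ cubes that meet $\mathcal A$.*

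*Proof.* Call a nonempty compact set *box-connected* if its intersection with every product of closed intervals is connected or empty. The set $\mathcal A$ is box-connected, because the square root is a homeomorphism of the orthant that preserves boxes and $\mathcal K$ is convex. Coordinate projections inherit the property.

For a box-connected set $X$, put $X_j=X+([0,u]^j\times\{0\})$. The section of $X_j$ by a line parallel to $e_{j+1}$ is the image, under coordinate $j+1$, of the intersection of $X$ with a box. It is therefore an interval or empty. It follows that
$$\operatorname{vol}(X_{j+1})=\operatorname{vol}(X_j)+u\operatorname{vol}((X')_j),$$
where $X'$ is the projection of $X$ that deletes coordinate $j+1$. Induction on $j$ gives the formula.

Finally, a cube $x+[0,u]^S$ meets $\mathcal A$ exactly when $x\in\mathcal A-[0,u]^S$. Averaging over the shift gives the last statement. ∎

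**Lemma 4** (One encoder). *Let $u_j=2^{1-j}$. For a fixed $\vartheta$ and any integer $J\ge0$,*
$$\mathbb E\sup_g|R(\ell_f)-U_N(\ell_f)|\le\frac{CM^2}{\sqrt N}+CML\sqrt S\,\Big[u_J+\sum_{j=0}^Ju_j\sqrt{K(u_j)\Big(\frac{\chi_\vartheta(u_j)}N+\frac1{N^2}\Big)}\Big].$$

*Proof.* Write $\alpha=\alpha_\vartheta$ and $y=\mathrm{GWD}$. The variance formula for U-statistics gives, for a symmetric function $w$,
$$\operatorname{Var}U_N(w)\le\frac4N\,\mathbb E\big[\mathbb E[w(G,G')\mid G]^2\big]+\frac4{N^2}\,\mathbb E w^2.\tag{4}$$
We have $\ell_f=g(\alpha)^2-2y\,g(\alpha)+y^2$. By (4), the last term contributes at most $CM^2/\sqrt N$. Each of the other two has the form $w\,\phi(\alpha)$, where $w\in\{1,y/M\}$, $|\phi|\le2M^2$, and $\phi$ is Lipschitz for $\|\cdot\|_\infty$ with constant $L'=2ML\sqrt S$.

Take the nested grids of sides $u_j$ with a common shift $\xi\in[0,2]^S$. They induce partitions $\mathcal P_j$ of $\mathcal A$. Choose one point in each cell, and let $\phi_j$ take the value of $\phi$ at that point throughout the cell. Let $\phi_{-1}$ be the value of $\phi$ at one fixed point of $\mathcal A$.

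The function $\phi_j-\phi_{j-1}$ is constant on the cells of $\mathcal P_j$ and bounded by $2L'u_j$. Also $|\phi-\phi_J|\le L'u_J$. Hence, for all such $\phi$,
$$|(U_N-R)(w\phi(\alpha))|\le2M^2|(U_N-R)w|+2L'u_J+2L'\sum_{j=0}^Ju_j\sum_{X\in\mathcal P_j}|(U_N-R)(w1_{\alpha\in X})|.$$
Since cells have $\|\cdot\|_\infty$-diameter at most $u_j$, we have $\sum_X\mathbb E[\Pr(\alpha\in X\mid G)^2]\le\chi_\vartheta(u_j)$. By (4) and the Cauchy-Schwarz inequality, the innermost sum has expectation at most
$$2\sqrt{|\mathcal P_j|\big(\chi_\vartheta(u_j)/N+1/N^2\big)}.$$
Average over $\xi$, using Lemma 3 and Jensen's inequality. ∎

*Proof of Theorem 1.* **1) The head.** Fix $\vartheta$ and put $u_*=32S^3\tau^{-2}\Psi_N$. Any three bandwidths show that $\Psi_N\ge\tau^{3/4}N^{-1/3}$, so $u_*\ge SN^{-1/3}$.

For $|T|=k\ge3$, Lemma 2 and the definition of $\Psi_N$ give $v(T)\le N(u_*/S)^k$. There are at most $S^k/k!$ such sets. For $k\le2$ we use $v(T)\le2^{k/2}$. Thus
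$$K(u)\le C(S/u)^2+N(u_*/u)^3\qquad(u_*\le u\le2).$$

If $u_*\le2$, choose $J$ with $u_*\le u_J<2u_*$, so that $J+1\le C\log N$. Since $\chi_\vartheta\le1$, the bracket in Lemma 4 is at most
$$2u_*+\frac{CS\log N}{\sqrt N}+C\sum_{j\le J}u_j(u_*/u_j)^{3/2}\le Cu_*.$$
If $u_*>2$, the bound $|\phi-\phi_{-1}|\le\sqrt2L'$ in the proof of Lemma 4 gives the same conclusion directly. In both cases,
$$\mathbb E\sup_g|R(\ell_f)-U_N(\ell_f)|\le CM^2N^{-1/2}+CMLQ^4\Psi_N.\tag{5}$$
For a fixed head, (4) gives (5) without its second term.

**2) The encoder.** By (2) and Section 2.2, two predictors with the same head differ by at most $2L\Lambda\sqrt{2S\gamma_S}\,\|\vartheta-\vartheta'\|_\infty$. Hence $\Theta$ contains a net of size at most
$$(1+6NL\Lambda\sqrt{S\gamma_S}/M)^P\le e^{3H}$$
that approximates every predictor within $M/N$. Passing to this net changes $\mathrm{Gap}_N$ by at most $4M^2/N$.

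Replacing one training graph changes the supremum in (5) by at most $2M^2/N$. By McDiarmid's inequality, that supremum exceeds its mean by $M^2\sqrt{2x/N}$ with probability at most $e^{-x}$. Take $x=3H+\log(1/\delta)$ and apply a union bound over the net. ∎

*Proof of Proposition 1.* In Lemma 4, use $K(u)\le(4/u)^S$ for $u\le2$, and choose $N^{-b}\le u_J<2N^{-b}$. Each of the $O(\log N)$ summands is at most
$$C_{S,C_0}\big(u_j^{1-(S-\omega)/2}N^{-1/2}+u_j^{1-S/2}N^{-1}\big)\le C_{S,C_0}N^{-b}.$$
Now repeat step 2 with the net chosen inside the restricted parameter set. ∎

## B Proof of Theorem 2 and Corollary 1

Call a compact set $\mathcal B\subset\mathbb R^T$ *realizable* if the following holds. For all $x_1,\dots,x_N\in\mathcal B$ and $\zeta>0$, there are finitely supported probability measures $\mu_0,\dots,\mu_N$ on a Euclidean space such that $(\mathrm{MMD}_\gamma(\mu_i,\mu_0))_{\gamma\in T}$ is within $\zeta$ of $x_i$ for each $i\ge1$.

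We construct realizable sets of large volume, and then convert volume into a generalization gap. The first lemma is a known Hankel operator estimate (see Boyd & Doyle, 1987, for discrete time). We include its proof.

**Lemma 5.** *If $|U|<k$, then $B_U(\gamma)=\int e^{-\gamma t}d\nu(t)$ for a signed measure $\nu$ on $[0,\infty)$ of total variation at most $4k$.*

*Proof.* Partial fractions give $\nu=\delta_0+h(t)\,dt$, where $h$ is a real linear combination of $|U|$ decaying exponentials. The operator on $L^2(0,\infty)$ with kernel $h(t+t')$ is symmetric and has rank at most $|U|$. Up to a reflection it is a compression of convolution by $h$, so its norm is at most $\sup_{x\in\mathbb R}|B_U(ix)-1|\le2$. Its eigenfunction expansion at $t=t'$ gives $\int|h(2t)|\,dt\le2|U|$. The total variation of $\nu$ is therefore at most $1+4|U|$. ∎

**Lemma 6** (Realizable volume). *If $|T|=k\ge3$, there is a realizable set of volume at least $(c\tau^{7/2}k^{-5/2})^k\,\Pi(T)^{3/4}$. There is also a set of volume at least $(ck^{-7/2})^k\,\Pi(T)$ that is realizable on the line.*

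*Proof.* **1) Superposition.** Let $\eta_l^\pm$, for $1\le l\le k$, be finitely supported signed measures of total variation at most $8k$. Translate them far apart, so that their mutual inner products tend to zero for every $\gamma\in T$. Let $\rho$ be uniform on a large number of distant points, so that $\|\rho\|_\gamma$ also tends to zero.

Put $\kappa=1/(64k^2)$. For $\theta\in[-1,1]^k$, define
$$\eta_\theta=\kappa\sum_{l,\pm}\sqrt{1\pm\theta_l}\;\eta_l^\pm,\qquad \mu_0=2\kappa\sum_{l,\pm}|\eta_l^\pm|+r\rho,\qquad \mu^\theta=\mu_0+\eta_\theta-m_\theta\rho.$$
Here $m_\theta\in[-1/2,1/2]$ is the total mass of $\eta_\theta$, and $r\ge1/2$ normalizes $\mu_0$. Both $\mu_0$ and $\mu^\theta$ are probability measures. Uniformly in $\theta$, the quantity $\mathrm{MMD}_\gamma^2(\mu^\theta,\mu_0)$ tends to
$$F_\theta(\gamma)=\kappa^2\sum_l\Big[(1+\theta_l)\|\eta_l^+\|_\gamma^2+(1-\theta_l)\|\eta_l^-\|_\gamma^2\Big].\tag{6}$$

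**2) Squares of Laplace transforms.** Let $\sigma_t$ be uniform on $\sqrt t\,e_1,\dots,\sqrt t\,e_D\in\mathbb R^D$. The inner product of $\sigma_t$ and $\sigma_{t'}$ for $\|\cdot\|_\gamma$ is within $1/D$ of $e^{-\gamma(t+t')}$. For a finitely supported signed measure $\nu$, it follows that
$$\Big\|\int\sigma_t\,d\nu(t)\Big\|_\gamma^2\to\Big(\int e^{-\gamma t}d\nu(t)\Big)^2\qquad(D\to\infty).$$
A general $\nu$ can be discretized without increasing its total variation.

Let $p_l,q_l$ be Blaschke products with fewer than $k$ zeros each. By Lemma 5, we can make $\|\eta_l^\pm\|_\gamma^2$ arbitrarily close to $(p_l\pm q_l)^2(\gamma)$ on $T$. The limit (6) then becomes
$$F_\theta=\kappa^2\sum_l\big(2p_l^2+2q_l^2+4\theta_lp_lq_l\big).$$
The set $\mathcal B=\{(\sqrt{F_\theta(\gamma_i)})_{i\le k}:\theta\in[-1,1]^k\}$ is therefore realizable.

**3) Choice of the products.** Let $O$ be the set of odd indices, which is a transversal. Put $U_l=O\setminus\{l\}$ for odd $l$, and $U_l=O\cup\{j\text{ even}:j<l\}$ for even $l$. Let $p_l$ be the factor of $B_{U_l}$ formed by the indices congruent to 1 modulo 4, and let $q_l=B_{U_l}/p_l$.

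The matrix $(B_{U_l}(\gamma_i))_{l,i}$ is block triangular. Its odd block is diagonal and its even block is triangular. The absolute value of its determinant is therefore
$$\Pi(O)^2\cdot\frac{\Pi(T)}{\Pi(O)}\ge\tau^k\,\Pi(T)^{5/4},$$
by Lemma 1(i). So the vectors $(F_\theta(\gamma_i))_i$ fill a parallelepiped of volume at least $(8\kappa^2\tau)^k\Pi(T)^{5/4}$.

Lemma 1(ii) applies to $p_l$ with residue 1 and to $q_l$ with residue 3. It gives $F_\theta(\gamma_i)\le8k\kappa^2\tau^{-5}b_i^{1/2}$. Changing variables to square roots, we obtain
$$\operatorname{vol}\mathcal B\ge\frac{(8\kappa^2\tau)^k\,\Pi(T)^{5/4}}{(2\sqrt{8k}\,\kappa\tau^{-5/2})^k\,\Pi(T)^{1/2}}\ge(c\tau^{7/2}k^{-5/2})^k\,\Pi(T)^{3/4}.$$

**4) The line.** The triangular matrix $(B_{\{1,\dots,l-1\}}(\gamma_i))_{l,i}$ has determinant $\Pi(T)$. By Lemma 5 and multilinearity, there are $t_1,\dots,t_k\ge0$ with $|\det(e^{-\gamma_it_l})|\ge(8k)^{-k}\Pi(T)$.

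Use $\eta_l^\pm=\delta_0\pm\delta_{\sqrt{t_l}}$ in step 1. Then
$$F_\theta(\gamma)=4\kappa^2\Big(k+\sum_l\theta_le^{-\gamma t_l}\Big)\le8k\kappa^2.$$
The same change of variables gives volume at least $(ck^{-7/2})^k\Pi(T)$. ∎

For general Lipschitz heads, a truncated distance function would serve in place of the next lemma. We need the lemma only to respect the spectral norm constraint of BGW. Its proof combines the rotating ReLU layers of Murari et al. (2026) with sign matrices in the manner of Vardi et al. (2022).

**Lemma 7** (Heads on a grid). *Let $X$ be a finite subset of a translate of $h\mathbb Z^k$, with $k\ge3$. Let $I\subset X$ and $0<a\le ch/\sqrt k$. Some ReLU network with all spectral norms at most one takes values in $[0,a]$, vanishes on $I$, and equals $a$ on $X\setminus I$.*

*Proof.* Translate $X$ into $h\{1,\dots,J\}^k$, where $J$ is a power of two.

**1) Encoding each coordinate.** On a bounded set, projection onto a half-plane is one ReLU layer between two isometries. The ReLU acts on the normal coordinate, and a large bias lets the tangential coordinate pass unchanged.

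Project $(x,0)$ successively onto the half-planes through the origin with inner normals $(-\sin\frac{j\pi}{2m},\cos\frac{j\pi}{2m})$, for $j=1,\dots,m$. The negative axis stays fixed. The positive axis is rotated by $\frac\pi{2m}$ and shortened by the factor $\cos\frac\pi{2m}$ at each step. The result is
$$(\min\{x,0\},\ c_m\max\{x,0\}),\qquad c_m=\cos^m\frac\pi{2m}\to1.$$

Write $[x]_{s,w}=\min\{\max\{x-s,0\},w\}$. With shifts and a contraction of the first output, this map sends $[x]_{s,w}$ to $c_m([x]_{s,w/2},[x]_{s+w/2,w/2})$. Apply it in parallel for $\log_2J$ rounds, starting from $x=[x]_{0,Jh}$.

For large $m$, a final contraction sends $x=ih$ to $\frac h2(1_{j\le i})_{j\le J}$. Taking halved consecutive differences, a map of norm at most one, gives $\frac h4e_i$. Treating the $k$ coordinates in parallel, we send the grid point $h\mathbf i$ to $\frac h4(e_{i_1},\dots,e_{i_k})$.

**2) Selecting the points of $I$.** Let $\Omega=\{\pm1\}^{k\times J}$ carry the uniform measure, with coordinate functions $\epsilon_{s,j}$. These functions are orthonormal, so a linear isometry into $L^2(\Omega)$ sends the last vector to $\frac h4\sum_s\epsilon_{s,i_s}$. The space $L^2(\Omega)$ is Euclidean up to a common scaling of its coordinates, and this scaling commutes with the ReLU.

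A ReLU with a suitable bias now produces $\frac h2(n_+-\lfloor k/2\rfloor)_+$, where $n_+$ counts the positive signs among the $\epsilon_{s,i_s}$. Put $\epsilon_{\mathbf i}=\prod_s\epsilon_{s,i_s}$. The output is orthogonal to $\epsilon_{\mathbf i'}$ for every $\mathbf i'\ne\mathbf i$. Its inner product with $\epsilon_{\mathbf i}$ is $2^{-k}$ times the $k$-th finite difference of the hinge, and so has absolute value
$$a_0=\frac h2\,2^{-k}\binom{k-2}{\lfloor k/2\rfloor-1}\ge\frac{ch}{\sqrt k}.$$

Project orthogonally onto the span of $\{\epsilon_{\mathbf i}:h\mathbf i\in I\}$, apply a ReLU, and average over $\Omega$. The result is nonnegative everywhere, equals $a_0/2$ on $I$, and vanishes on $X\setminus I$. Multiply it by $2a/a_0\le1$ and apply $z\mapsto(a-z)_+$. ∎

**Lemma 8** (From volume to a gap). *Suppose $|T|=k\ge3$ and some realizable set in $\mathbb R^T$ has volume $v>0$. Then there are a distribution on graphs and a two-layer GIN such that, with probability at least $1-2e^{-N/200}$,*
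$$\mathrm{Gap}_N\ge cM\min\{M,\ Lk^{-1/2}(v/N)^{1/k}\}.$$
*Only ReLU heads whose spectral norms have product at most $L$ are needed.*

*Proof.* **1) The graphs.** Put $h=(v/N)^{1/k}$. By averaging, some translate of $h\mathbb Z^k$ has $N$ points $x_1,\dots,x_N$ in the realizable set. Take measures $\mu_0,\dots,\mu_N$ that realize them, with supports contained in $\{z_1,\dots,z_m\}$.

Let $G^{(i)}$ be a disjoint union of cliques on $n$ nodes, in which the fraction of nodes lying in cliques of size $j$ tends to $\mu_i(\{z_j\})$ as $n\to\infty$. Only sizes $j\le m$ are used.

The first GIN layer outputs the constant one. The second sums over each closed neighbourhood, obtaining the clique size $j$, and its perceptron maps $j$ to $z_j$. The Transformer branch is zero.

For small $\zeta$ and large $n$, the profile of $(G^{(0)},G^{(i)})$ on $T$ is arbitrarily close to $x_i$. By Section 2.1, all labels are arbitrarily close to zero. The heads are uniformly Lipschitz and bounded, so we may compute with these limiting values at an arbitrarily small cost.

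Give $G^{(0)}$ probability $3/4$, and give each other $G^{(i)}$ probability $1/(4N)$. By Hoeffding's inequality, the fraction of draws with nonzero index lies in $[0.2,0.3]$ with probability at least $1-2e^{-N/200}$. Assume this event.

**2) The head.** Put $a=\min\{M,cLh/\sqrt k\}$. By Lemma 7, there is an admissible ReLU head $g$ with values in $[M-a,M]$ that equals $M-a$ at the sampled points $x_i$ and $M$ at the others. Its loss is $(M-a)^2+q$, where
$$0\le q\le\Delta:=M^2-(M-a)^2,\qquad \Delta\ge Ma.$$
There are three kinds of pairs in $R(q)-U_N(q)$.

- Pairs with exactly one zero index contribute at least $\frac38\cdot0.7\,\Delta$ to $R(q)$ and nothing to $U_N(q)$.
- Pairs with two zero indices share one value of $q$. Their probability is $9/16$ and their empirical frequency is at most $0.64$.
- Pairs with no zero index have empirical frequency at most $0.09$.

Hence $R(q)-U_N(q)\ge(0.2625-0.0775-0.09)\Delta>Ma/11$. ∎

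*Proof of Theorem 2.* Apply Lemmas 6 and 8 to a maximizing set $T$. The resulting prefactors are $\tau^{7/2}k^{-3}$ in general and $k^{-4}$ on the line. Both are at least $Q^{-4}$. ∎

*Proof of Corollary 1.* Use step 4 of Lemma 6 with $T=\Gamma$. Before passing to the limit, each squared MMD is a quadratic form in the numbers $\sqrt{1\pm\theta_l}$, and its coefficients converge to those of (6). The Jacobian at $\theta=0$ is therefore nonsingular for some fixed finite configuration. The exact profiles of this configuration fill a set of positive volume.

In Lemma 8, the points $z_1,\dots,z_m$ can thus be chosen independently of $N$. So can the encoder and the degree bound $m$, and we get $\mathrm{Gap}_N=\Omega(N^{-1/S})$.

The adjacency matrices $A_i$ have norm at most $m$. The positional encodings $E_i$ of BGW therefore satisfy $\|E_i\|_F^2\le dm$ and $\|A_iE_i\|_F^2\le dm^3$. Hence the quantity $\psi$ in Theorem 1 of BGW is $O(N^{-1/2})$, and for fixed $\delta$ the claimed bound is $O(N^{-1/2}\log N)$. This is smaller than our lower bound for large $N$, because $S\ge3$. ∎

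## C Details of Sample Complexity Analysis

*Proof of Corollary 2.* Define
$$Y(\ell)=\max_{|T|\ge3}\Big(|T|\,\ell-\frac34\mathcal E(T)\Big),\qquad \mathcal E(T)=\log\frac1{\Pi(T)}.$$
Then $\Psi_N\le e^{-\ell}$ exactly when $\log N\ge Y(\ell)$. By (5),
$$\log N^*(\varepsilon)\le\max\big\{Y(\log(CQ^4/\varepsilon)),\ \log(C/\varepsilon^2)\big\}+1.$$
Theorem 2 gives $\log N^*(\varepsilon)\ge Y(\log(cQ^{-4}/\varepsilon))$ whenever $\varepsilon\le c$ and the right side exceeds an absolute constant. It remains to estimate $Y$.

Let $x_1<\dots<x_k$ be the logarithms of the elements of $T$. They lie in an interval of length $\lambda$, and
$$\mathcal E(T)=\sum_{i<j}W(x_j-x_i),\qquad W(x)=\log\coth\frac x2=2\sum_{m\text{ odd}}\frac{e^{-mx}}m.$$
The function $W$ is convex and decreasing, and $\int_0^\infty W=\pi^2/4$.

**(a)** Cover the interval by at most $1+\lambda$ unit intervals and count the pairs within each. This gives
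$$\mathcal E(T)\ge W(1)\Big(\frac{k^2}{2(1+\lambda)}-\frac k2\Big).$$
Maximizing over $k$ yields $Y(\ell)\le C(1+\lambda)(1+\ell)^2$, which proves (a).

**(b)** Here $\lambda=2\log S$. Both arguments of $Y$ above have the form $\ell=(1+o(1))\log(1/\varepsilon)$. We show that
$$Y(\ell)=(1+o(1))\frac{4\lambda\ell^2}{3\pi^2}.$$

For the upper bound, sets with $k\le\lambda\sqrt\ell$ contribute $o(\lambda\ell^2)$, so assume $k>\lambda\sqrt\ell$. Fix $0<\theta<1$ and put $k'=(1-\theta)k$. Since $\sum_i(x_{i+j}-x_i)\le j\lambda$, convexity gives
$$\mathcal E(T)\ge\sum_{1\le j\le\theta k}k'\,W(j\lambda/k')\ge\frac{k'^2}\lambda\int_{\lambda/k'}^{\theta\lambda}W.$$
Letting $S\to\infty$ and then $\theta\to0$, we get $\mathcal E(T)\ge(1-o(1))\pi^2k^2/(4\lambda)$. The maximum of $k\ell-3\pi^2k^2/(16\lambda)$ over $k$ is $4\lambda\ell^2/(3\pi^2)$.

For the lower bound, put $\Delta=3\pi^2/(8\ell)$. For $s\ge\ell^2$, consecutive values of $\log\gamma_s$ differ by at most $2/\ell^2=o(\Delta)$. These values span an interval of length $(1-o(1))\lambda$. We can therefore choose $k=(1-o(1))\lambda/\Delta$ of them with consecutive gaps at least $\Delta$. For this set,
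$$\mathcal E(T)\le k\sum_{j\ge1}W(j\Delta)\le\frac{\pi^2k}{4\Delta}=\frac{2k\ell}3.$$
Thus $Y(\ell)\ge k\ell/2=(1-o(1))\,4\lambda\ell^2/(3\pi^2)$. Substituting $\lambda=2\log S$ completes the proof. ∎
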